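# THE NUMBER OF SQUARES NEEDED IN PENALIZED LIKELIHOOD ESTIMATION OF PROBABILITY DENSITIES

Claude

*Autonomous unpublished manuscript*

Good and Gaskins estimated a density on the line by penalizing derivatives of a real square root. We allow the root to be a vector, so that the density is a sum of squares, and ask how many components are needed to make the penalty convex in the density. This is also the number beyond which extra components never raise the penalized likelihood. For the penalty $\sum_{k=1}^s w_k\int|u^{(k)}|^2$, with $w_k\ge0$ and $w_s>0$, the number is at most $s$, and for every $s$ it equals $s$ on a nonempty open set of weights. For $s=3$ it is two if $w_2^2\ge4w_1w_3$ and three otherwise. For the second penalty of Good and Gaskins it is two, so that a complex root suffices, and the resulting estimate is unique for almost every sample. For random samples from a positive continuous density, under rate conditions on the smoothing parameters, this estimate is eventually strictly positive and has a larger penalized likelihood than any real root attains.

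*Key words and phrases.* Density estimation, penalized likelihood, sums of squares, exponential spline, Riccati equation.

## 1. Introduction

Let $H_p^s$ denote the Sobolev space of order $s\ge1$ of functions from $\mathbb R$ to $\mathbb R^p$, and write $H^s=H^s_1$. Fix weights $w_k\ge0$ with $w_s>0$, and put

$$\Phi(u)=\sum_{k=1}^s w_k\int|u^{(k)}|^2 .\tag{1.1}$$

Given a sample $x_1,\dots,x_N$ and a smoothing parameter $c>0$, consider the problem

$$\text{maximize}\quad \ell(u)=\sum_{i=1}^N\log|u(x_i)|^2-c\Phi(u);\quad\text{subject to}\quad u\in H^s_p,\quad\int|u|^2=1.\tag{1.2}$$

Its supremum is denoted by $M_p$, and the density estimate is $|u|^2$.

The proposals of Good and Gaskins (1971) are the cases $p=1$, $s=1$ and $p=1$, $s=2$. De Montricher, Tapia and Thompson (1975) proved that the first gives a unique estimate, which is a positive exponential spline. For the second they showed that the solution can change sign, and they studied two versions with sign constraints. Nothing in the statistical problem, however, requires the root to be a real number.

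Call $u$ a *root* of a nonnegative integrable function $v$ if $|u|^2=v$, and define

$$\Phi_p(v)=\inf\{\Phi(u):u\in H_p^s,\ |u|^2=v\},\qquad\inf\emptyset=\infty .$$

A finite infimum is attained, because a bounded sequence in $H^s_p$ has a subsequence converging weakly and locally uniformly. Problem (1.2) is penalized likelihood estimation of $v$ with penalty $c\Phi_p(v)$.

The functional $\Phi_p$ is homogeneous of degree one, so it is convex exactly when it is subadditive. Splitting roots into components, and concatenating roots, shows that

$$\Phi_p\text{ is convex}\iff\Phi_p=\Phi_q\ \text{ for all }q\ge p.\tag{1.3}$$

Our subject is the least such $p$. We denote it by $\kappa$ and call it the *number of squares* of $\Phi$. For $s=1$ the functional $\Phi_1$ is a multiple of the Fisher information, and $\kappa=1$. The following example shows that this case is special.

**LEMMA 1.1.** *If $s\ge2$, then $\Phi_1$ is not convex.*

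PROOF. Take $g_1,g_2\in C_c^\infty$ with $g_1(t)=t$ and $g_2(t)=1$ on $[-1,1]$. Let $v_\varepsilon=g_1^2+\varepsilon^2g_2^2$. Then $\Phi_2(v_\varepsilon)$ stays bounded as $\varepsilon\to0$. A real root equals $\pm(t^2+\varepsilon^2)^{1/2}$ on $[-1,1]$, so $\Phi_1(v_\varepsilon)\ge C\varepsilon^{3-2s}\to\infty$. Now use (1.3). ∎

Section 2 proves that $\kappa\le s$, and that $p\ge\kappa$ exactly when $M_p=M_s$ for all samples and all $c$. With $s+1$ components, every local maximizer of (1.2) is global. With $s$ components this can fail.

Section 3 treats the second penalty of Good and Gaskins, for which $\kappa=2$. A complex root gives an exponential spline, and the estimate is unique for almost every sample. Under the conditions of Theorem 3.2 it is eventually strictly positive and strictly better than every real root.

Section 4 determines $\kappa$ for all penalties of third order:

$$\kappa=2\ \text{ if }\ w_2^2\ge4w_1w_3,\qquad\kappa=3\ \text{ if }\ w_2^2<4w_1w_3 .$$

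Thus two squares suffice for $\int|u'''|^2$, while the Sobolev norm with multiplier $(1+\xi^2)^3$ needs three. Section 5 shows that the bound $\kappa\le s$ is attained for every $s$.

We do not classify the penalties of order $s\ge4$. In particular, for $\int|u^{(s)}|^2$ with $s\ge4$ we prove only that $2\le\kappa\le s$.

We close this section with an account of earlier work. Real roots with more general quadratic penalties were studied by Klonias (1984). The closest work is that of Marteau-Ferey, Bach and Rudi (2020). They obtain convex estimation problems from sums of squares in a reproducing kernel space, and represent the solution by an $N\times N$ positive semidefinite matrix. The general rank bound of Barvinok (1995) and Pataki (1998) reduces the number of squares to order $N^{1/2}$. Our upper bound does not depend on $N$; it is a continuous relative of the treewidth bound of Laurent and Varvitsiotis (2014).

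Several of our tools are borrowed. The optimality criterion in Section 2 follows Lindsay (1983), and the use of a spare component follows Journée, Bach, Absil and Sepulchre (2010). The functional $\Phi_p$, and the use of degenerate ground states to disprove its convexity, are modelled on Lieb (1983). Förster and Östensson (2008) placed a second point mass at a zero of a ground state of higher order, a device that Section 5 extends to $s$ points.

Bony (2005) proved that a nonnegative $C^{2m}$ function on an interval is a sum of two squares of $C^m$ functions. Our lower bounds show that two squares need not suffice when the roots must minimize a penalty. To our knowledge, these lower bounds, the threshold for $s=3$ and the results on the complex estimate are new.

## 2. Maximum penalized likelihood estimators with vector roots

We use quadratic forms on $H^s$ of the type

$$Q(g)=c\Phi(g)+\int Vg^2+\sum_i\gamma_i\,g(t_i)^2 .\tag{2.1}$$

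Here the sum is finite, and $V$ is smooth and is constant near $-\infty$ and near $+\infty$. Let $\mathcal N(Q)$ be the null space of the associated bilinear form. If $Q\ge0$, then $\mathcal N(Q)=\{g:Q(g)=0\}$.

**LEMMA 2.1.** *The space $\mathcal N(Q)$ has dimension at most $s$, and no nonzero member vanishes on an interval. If $Q\ge0$, no nonzero member vanishes at a point together with its first $s-1$ derivatives. In that case the Wronskian of $s$ members is either identically zero or nowhere zero.*

PROOF. A member $g$ solves a linear differential equation of order $2s$ away from the $t_i$. It is of class $C^{2s-2}$, and the jump of $g^{(2s-1)}$ at $t_i$ is a fixed multiple of $g(t_i)$. Hence $g$ is determined by its restriction to any interval.

Near $-\infty$ the equation has constant coefficients and an even characteristic polynomial. At most $s$ of the roots have positive real part, which gives the dimension bound.

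Suppose $Q\ge0$ and $g(t)=\dots=g^{(s-1)}(t)=0$. Then $g_-=g1_{(-\infty,t)}$ lies in $H^s$, and $Q(g_-)=Q(g,g_-)=0$. So $g_-$ is a member of $\mathcal N(Q)$ that vanishes on a half-line. Therefore $g_-=0$, and then $g=0$. ∎

For $u$ feasible in (1.2) with $\ell(u)>-\infty$, put

$$\lambda_u=N-c\Phi(u),\qquad Q_u(g)=c\Phi(g)+\lambda_u\int g^2-\sum_{i=1}^N\frac{g(x_i)^2}{|u(x_i)|^2}.\tag{2.2}$$

A feasible $u$, with any number of components, is called *optimal* if $\ell(u)=M_s$.

**THEOREM 2.1.**

(i) *An optimal root exists in $H^s_s$, and $M_p=M_s$ for $p\ge s$. Whenever $M_p=M_s$, an optimal root exists in $H^s_p$.*

(ii) *A feasible $u$ with $\ell(u)>-\infty$ is optimal if and only if $Q_u\ge0$. All optimal roots have the same values $|u(x_i)|$, the same $\lambda=\lambda_u>0$ and the same form $Q=Q_u$. Their components lie in $\mathcal N(Q)$, and*

$$u(t)=\sum_{i=1}^N G(t-x_i)\frac{u(x_i)}{|u(x_i)|^2},\qquad G(t)=\frac1{2\pi}\int\frac{e^{i\xi t}\,d\xi}{\lambda+c\sum_k w_k\xi^{2k}}.\tag{2.3}$$

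(iii) *If $p\ge s+1$, every local maximizer of (1.2) with finite value is optimal.*

PROOF. For feasible $z$ with any number of components, the inequality $\log r\le r-1$ gives

$$\ell(z)-\ell(u)\le-\sum_jQ_u(z_j).\tag{2.4}$$

Equality holds only if $|z(x_i)|=|u(x_i)|$ for all $i$. In particular, $Q_u\ge0$ implies that $u$ is a global maximizer among roots of all dimensions.

Let $u$ be a local maximizer with $p\ge s+1$. The multiplier rule puts its components in $\mathcal N(Q_u)$; the multiplier is identified as $\lambda_u$ by testing with $u$. By Lemma 2.1 the components are linearly dependent. After a rotation we may write $u=(\tilde u,0)$. For $\int g^2=1$, the right derivative at $\tau=0$ of

$$\ell\big((1-\tau)^{1/2}\tilde u,\ \tau^{1/2}g\big)$$

is $-Q_u(g)$. Hence $Q_u\ge0$.

For existence, relax the constraint to $\int|u|^2\le1$. Then $\sup|u|^2\le C(1+\Phi(u))$, so maximizing sequences are bounded. The relaxed problem therefore has a solution for every $p$.

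Let $u$ be a relaxed solution for $p=s+1$. It maximizes $\ell$ on its own $L^2$ sphere, so as before we may take its last component to be zero. By dilation there are functions $g$ equal to one on the sample with $\Phi(g)$ arbitrarily small. If $\int|u|^2<1$, inserting a small multiple of such a $g$ as last component would increase $\ell$. So $u$ is feasible, and $Q_u\ge0$ by the preceding paragraph. The same functions $g$ show that $\lambda_u>0$.

This gives an optimal root in $H^s_s$, the equality $M_p=M_s$ for $p\ge s$, and (iii). If $p<s$ and $M_p=M_s$, a relaxed solution in $H_p^s$ is also one in $H^s_{s+1}$. It is therefore feasible, which completes (i).

Any other optimal $z$ gives equality in (2.4), with every $Q_u(z_j)=0$. Hence $|z(x_i)|=|u(x_i)|$ and $\Phi(z)=\Phi(u)$, so $Q_z=Q_u$. Finally, (2.3) is the equation $Q(u_j,G(\cdot-t))=0$. ∎

The next lemma passes from samples to densities. Write $F_N$ for the empirical distribution.

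**LEMMA 2.2.** *Let the density $f$ have a root $g\in H_q^s$ with $\Phi(g)<\Phi_p(f)$. Take any samples for which $F_N$ converges weakly to $f\,dt$. For each sufficiently small $\varepsilon>0$, and then all sufficiently large $N$, no $u\in H^s_p$ that is nonzero on the sample satisfies*

$$\int\frac f{|u|^2}\,dF_N+\int|u|^2+\varepsilon\Phi(u)\le2+\varepsilon\Phi(g).\tag{2.5}$$

PROOF. Suppose that, for a given $\varepsilon$, (2.5) has solutions for infinitely many $N$. They are bounded in $H^s_p$. Let $u_\varepsilon$ be a weak and locally uniform subsequential limit, and let $v=|u_\varepsilon|^2$.

Insert a continuous cutoff of compact support in the first integral, and add $\delta>0$ to its denominator. Pass to the limit in $N$, and then remove both modifications by monotone convergence. With the convention $0/0=0$, the result is

$$\int\frac{(f-v)^2}{v}+\varepsilon\Phi(u_\varepsilon)\le\varepsilon\Phi(g).$$

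Thus $\Phi(u_\varepsilon)\le\Phi(g)$. Since $\int v\le2+\varepsilon\Phi(g)$, the Cauchy–Schwarz inequality gives $\|f-v\|_1^2=O(\varepsilon)$.

If this happened along a sequence $\varepsilon\to0$, a weak limit of $u_\varepsilon$ would be a root of $f$ in $H^s_p$ with penalty at most $\Phi(g)$. That contradicts the hypothesis. ∎

**THEOREM 2.2.** *We have $\kappa\le s$. Moreover, $p\ge\kappa$ if and only if $M_p=M_s$ for every sample and every $c>0$.*

PROOF. Suppose $M_p=M_s$ always holds, but $\Phi_p$ is not convex. By (1.3) and homogeneity there are $f$ and $g$ as in Lemma 2.2. Take $c=\varepsilon N$, and let $u\in H^s_p$ be optimal. The inequality $\sum_jQ_u(g_j)\ge0$ is exactly (2.5), a contradiction. So $\Phi_p$ is convex. By Theorem 2.1 this applies to $p=s$.

Conversely, if $p\ge\kappa$, then $\Phi_p=\Phi_s$ by (1.3), and so $M_p=M_s$. ∎

The extra component in Theorem 2.1(iii) cannot in general be dropped.

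**PROPOSITION 2.1.** *If $\kappa=s\ge2$, then for some sample and some $c$, problem (1.2) with $p=s$ has a local maximizer that is not global.*

PROOF. On $H_s^s$ consider

$$J(u)=\sum_i\log|u(x_i)|^2-\|u\|_*^2,\qquad\|u\|_*^2=N\Big(\varepsilon\Phi(u)+\int|u|^2\Big).$$

Let $u$ be a local or global maximizer of $J$, and let $m=\int|u|^2$. Then $u/m^{1/2}$ is a maximizer of the same kind for (1.2) with $c=\varepsilon Nm$.

At a global maximizer, scaling gives $\varepsilon\Phi(u)+m=1$. Theorem 2.1(ii) then gives

$$\int f|u|^{-2}\,dF_N\le1+\varepsilon\Phi(g)$$

for every density $f$ with root $g$. Adding these two relations yields (2.5). By Lemma 2.2 with $p=s-1$, we can therefore fix $\varepsilon$ and a sample of distinct points for which every global maximizer of $J$ has independent components. By Lemma 2.1 its Wronskian never vanishes.

Let $\Gamma$ be the Gram matrix of the evaluations at the sample in the norm $\|\cdot\|_*$. Interpolation of least norm reduces $J$ to

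$$\tilde J(U)=\sum_i\log|U_i|^2-\operatorname{tr}(U^{\mathsf T}\Gamma^{-1}U),$$

where the $N\times s$ matrix $U$ has rows $U_i=u(x_i)$. Local maximizers of $\tilde J$ give local maximizers of $J$. The global maximizers form two disjoint compact sets $S_+$ and $S_-$, according to the sign of the Wronskian at $x_1$. A reflection interchanges them, so both are nonempty.

Now adjoin the points $x_i+T$, keeping the same norm. The reproducing kernel and its first $s-1$ derivatives vanish at infinity. Hence, as $T\to\infty$, the reduced functional tends to $\tilde J(U)+\tilde J(U')$, uniformly near $S_+\times S_-$. The Wronskians at $x_1$ and $x_1+T$ likewise tend to those belonging to $U$ and $U'$.

For large $T$, the maximum over a small compact neighborhood of $S_+\times S_-$ is thus interior. After normalization it gives a local maximizer of (1.2) whose Wronskian changes sign. By Lemma 2.1 this is not optimal. ∎

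## 3. The second estimator of Good and Gaskins with a complex root

We identify $\mathbb R^2$ with $\mathbb C$. Say that $\Phi$ has *property* (Z) if, for every sample and every $c$, no nonzero $g$ in the null space of the optimal form $Q$ satisfies $g(t)=g'(t)=0$ at any point $t$. By Lemma 2.1, every penalty of second order has this property.

**THEOREM 3.1.** *Suppose $s\ge2$ and $\Phi$ has property* (Z). *Then $\kappa=2$. Every optimal complex root is an exponential spline,*

$$u(t)=\sum_i G(t-x_i)\big/\,\overline{u(x_i)} .$$

*Either $u$ is a constant multiple of a real function, or $u$ has no zeros and its argument is strictly monotone. For each $c$ and $N$, and for Lebesgue almost every sample, $u$ is unique up to conjugation and a constant factor of modulus one.*

PROOF. Property (Z) gives $\dim\mathcal N(Q)\le2$. So $M_2=M_s$ always, and $\kappa=2$ by Theorem 2.2 and Lemma 1.1. The formula is (2.3).

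If the real and imaginary parts of $u$ are independent, their Wronskian has no zero, by (Z). That Wronskian is $\operatorname{Im}(\bar uu')=|u|^2(\arg u)'$, which proves the alternative.

For uniqueness, regard $M=M_s$ as a function of the sample $x\in\mathbb R^N$. Since $c\Phi(u)<N$, the functions $|u|$ and $|u'|$ are bounded uniformly over all samples and optimal roots. Testing $Q\ge0$ with translates of a fixed bump bounds $|u(x_i)|$ uniformly from below.

Using $u$ as a competitor at a nearby sample $x'$ now gives $M(x')\ge M(x)-C|x-x'|$. Thus $M$ is locally Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere. At a point of differentiability, the function

$$x'\mapsto\sum_i\log|u(x_i')|^2-c\Phi(u)$$

touches $M$ from below. Hence $(\log|u|^2)'(x_1)=\partial M/\partial x_1$ for every optimal $u$.

Let $u$ and $\tilde u$ be optimal at such a sample. Then $|u|^2-|\tilde u|^2$ has integral zero and has a double zero at $x_1$. Write $u=\Theta g$ and $\tilde u=\tilde\Theta g$, where $g$ lists a basis of $\mathcal N(Q)$.

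Suppose $\Theta^{\mathsf T}\Theta-\tilde\Theta^{\mathsf T}\tilde\Theta\ne0$. The vanishing integral forces this matrix to be indefinite. So $|u|^2-|\tilde u|^2=g_1g_2$ for some basis $g_1,g_2$ of $\mathcal N(Q)$. At $x_1$, either one factor has a double zero or both factors vanish. In either case some nontrivial combination has a double zero, contrary to (Z).

Therefore $\Theta^{\mathsf T}\Theta=\tilde\Theta^{\mathsf T}\tilde\Theta$, and $u$ and $\tilde u$ differ by an orthogonal map. ∎

Exceptional samples do occur. Take $\Phi(u)=\int|u''|^2$ and the sample $-d,0,d$ with $d=3\pi/4$. The kernel of the norm $\int(g''^2+4g^2)$ is

$$G_0(t)=\tfrac18e^{-|t|}(\cos t+\sin|t|),$$

and $G_0(d)=0>G_0(2d)$. Put

$$u_\theta(t)=\frac{G_0(t-d)-G_0(t+d)}{(G_0(0)-G_0(2d))^{1/2}}+e^{i\theta}\frac{G_0(t)}{G_0(0)^{1/2}} .$$

By parity, $c=\int|u_\theta|^2$ does not depend on $\theta$. Apply Bessel's inequality to the three orthogonal functions $G_0$ and $G_0(\cdot-d)\pm G_0(\cdot+d)$. It shows that the form (2.2) of $u_\theta/c^{1/2}$ is nonnegative. All these roots are thus optimal, and their densities vary with $\cos\theta$.

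We next show that the second alternative in Theorem 3.1 is the typical one.

**THEOREM 3.2.** *Let $x_1,x_2,\dots$ be independent with a positive continuous density $f$. Use the penalty*

$$c\Phi(u)=\alpha_N\int|u'|^2+\beta_N\int|u''|^2,\qquad\alpha_N\ge0,\quad\beta_N>0,$$

*with nonrandom parameters satisfying*

$$\alpha_N/\beta_N\to0,\qquad\beta_N/N\to0,\qquad N\beta_N/(\log N)^4\to\infty .$$

*With probability one, the complex estimate $v_N$ is unique and converges to $f$ in $L^1$, and for all large $N$ it is strictly positive and $M_1<M_2$.*

PROOF. Uniqueness follows from Theorem 3.1. Let $u$ be the optimal root and put $h=(\beta_N/N)^{1/4}$. Then $h\to0$ and $Nh^2/(\log N)^2\to\infty$.

We work on an event of probability one on which two things hold. First, the Kolmogorov distance from $F_N$ to the true distribution is $O((\log N/N)^{1/2})=o(h)$. Second, on each bounded interval every point is within $O(\log N/N)$ of the sample. These follow from the Borel–Cantelli lemma, together with the Dvoretzky–Kiefer–Wolfowitz inequality and the local lower bound on $f$ respectively.

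From $0<\lambda\le N$ and $Q\ge0$ we obtain

$$\|u''\|_2\le h^{-2},\qquad\|u'\|_2\le h^{-1},\qquad\|u'\|_\infty^2\le2h^{-3},\tag{3.1}$$

$$\sum_i\frac{g(x_i)^2}{v_N(x_i)}\le\alpha_N\int g'^2+\beta_N\int g''^2+N\int g^2\qquad(g\in H^2).\tag{3.2}$$

*Consistency.* Fix $\delta>0$ and $g\in C_c^\infty$, supported in a bounded interval $I$. By (3.1), the function $g^2/(v_N+\delta)$ has total variation $O(1/h)$. Hence (3.2) gives

$$\int\frac{fg^2}{v_N+\delta}\le\int g^2+o(1).$$

Expanding the square, we find

$$\int_I\frac{(gf^{1/2}-v_N-\delta)^2}{v_N+\delta}\le\|g-f^{1/2}\|_2^2+\delta|I|+o(1).$$

Choose $g$ close to $f^{1/2}$ in $L^2$, and then choose $\delta$ small. By the Cauchy–Schwarz inequality, $\limsup\int_I|v_N-f|$ is then as small as we please, and so is the mass of $f$ outside $I$. Since both functions are densities, $v_N\to f$ in $L^1$.

*Absence of zeros on bounded intervals.* A bump of width $h$ in (3.2) gives $1/v_N(x_i)=O(Nh)$, uniformly in $i$. If $u$ vanished in a fixed bounded interval, (3.1) would give a sample point with

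$$v_N(x_i)=O\big(h^{-3}(\log N/N)^2\big).$$

The two bounds would imply $Nh^2=O((\log N)^2)$. So $u$ eventually has no zero in that interval.

*Exclusion of real roots.* Suppose $u$ is real and has no zero in $[-2T,2T]$. Let $\chi$ equal one on $[-T,T]$, vanish outside $[-2T,2T]$, and be linear in between. Put

$$\varphi=u'/u,\qquad\psi(t)=\int_{-\infty}^t\chi/u .$$

Both $u\psi$ and $u\psi^2$ belong to $H^2$. Since $u\in\mathcal N(Q)$, we have $0\le Q(u\psi)-Q(u,u\psi^2)$. The terms without derivatives cancel, leaving

$$\begin{aligned}0&\le\alpha_N\int\chi^2+\beta_N\int\big[(\chi'+\varphi\chi)^2-2(\varphi'+\varphi^2)\chi^2\big]\\&=\alpha_N\int\chi^2+\beta_N\int\big[\chi'^2+6\varphi\chi\chi'-\varphi^2\chi^2\big].\end{aligned}$$

Using $6\varphi\chi\chi'\le\frac12\varphi^2\chi^2+18\chi'^2$, we conclude that

$$|\log v_N(t)-\log v_N(t')|^2\le4|t-t'|\Big(\frac{76}T+\frac{8T\alpha_N}{\beta_N}\Big),\qquad t,t'\in[-T,T].$$

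Suppose real optimal roots occurred for infinitely many $N$. Pass to a subsequence along which $v_N\to f$ almost everywhere, and then let $T\to\infty$. This shows that $f$ is constant, which is impossible.

So eventually no real root is optimal. Theorem 2.1(i) gives $M_1<M_2$, and Theorem 3.1 gives positivity. ∎

Problems (4.2), (4.3) and (4.4) of de Montricher, Tapia and Thompson all maximize $\ell$ over sets of real roots. Under the conditions of Theorem 3.2, all three therefore eventually fall strictly short of the complex estimate in penalized likelihood.

## 4. Penalties of third order

Let $s=3$, $A=w_2/w_3$ and $B=w_1/w_3$. After division by $cw_3$ and a rescaling of $V$, the integral part of (2.1) is

$$\int\big(g'''^2+Ag''^2+Bg'^2+Vg^2\big).$$

Its Riccati equation concerns a symmetric matrix $P=(P_{jk})_{j,k=0}^2$. With $a=P_{22}$ and $b=P_{12}$, the equation reads

$$\begin{aligned}P_{00}'&=V-P_{02}^2,&P_{01}'&=-P_{00}-bP_{02},&P_{02}'&=-P_{01}-aP_{02},\\P_{11}'&=B-2P_{01}-b^2,&b'&=-P_{02}-P_{11}-ab,&a'&=A-2b-a^2.\end{aligned}\tag{4.1}$$

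Both halves of the classification rest on an identity in which $V$ does not appear. Define

$$K=3P_{11}-6P_{02}+2ab+\tfrac{16}{27}a^3-\tfrac52Aa,\tag{4.2}$$

$$R=-\tfrac74\big(a'+\tfrac19a^2\big)^2-\tfrac12Aa^2-\tfrac34(A^2-4B).\tag{4.3}$$

**LEMMA 4.1.** *Suppose the equations for $P_{02}'$, $b'$ and $a'$ in (4.1) hold. Then the equation for $P_{11}'$ is equivalent to*

$$K'+\tfrac23aK=R.\tag{4.4}$$

PROOF. Let $E=P_{11}'-B+2P_{01}+b^2$. Differentiate (4.2) and substitute for $P_{02}'$ and $b'$. The terms containing $P_{01}$, $P_{02}$ and $P_{11}$ cancel in $K'+\frac23aK-3E$, and what remains is

$$3B-3b^2-\tfrac23a^2b+\tfrac{32}{81}a^4-\tfrac53Aa^2+\big(2b+\tfrac{16}9a^2-\tfrac52A\big)a' .$$

Substituting $b=\frac12(A-a^2-a')$ turns this into

$$-\tfrac74a'^2-\tfrac7{18}a^2a'-\tfrac7{324}a^4-\tfrac12Aa^2-\tfrac34A^2+3B,$$

which is $R$. ∎

**PROPOSITION 4.1.** *If $A^2\ge4B$, then $\Phi$ has property* (Z).

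PROOF. Let $Q\ge0$ be the optimal form, normalized as above. Its function $V$ is a positive constant. Away from the sample, its Euler equation is

$$-y^{(6)}+Ay^{(4)}-By''+Vy=0,$$

and no characteristic root is purely imaginary. The solutions that satisfy the jump conditions and decay at $\pm\infty$ thus form three-dimensional spaces $\Lambda^\pm$. Their intersection is $\mathcal N(Q)$. Put

$$Y=(y,y',y''),\qquad Z=\big(y^{(5)}-Ay'''+By',\ Ay''-y^{(4)},\ y'''\big).$$

Let $t$ lie outside the sample, and let $y\in\Lambda^-$. Integration by parts shows that the contribution of $(-\infty,t)$ to $Q(y,z)$ is $Z(t)\cdot(z,z',z'')(t)$. For $y\in\Lambda^+$, the contribution of $(t,\infty)$ is the negative of this expression.

If $Y(t)=0$ at any point $t$, the truncation argument of Lemma 2.1 gives $y=0$. Hence the relation $Z=P^\pm Y$ on $\Lambda^\pm$ defines matrices $P^\pm(t)$, which are symmetric by the formula just given. Differentiating this relation gives (4.1) away from the sample. Only $P^\pm_{00}$ jumps at the sample points, so the corresponding functions $K^\pm$ are continuous.

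Join a member of $\Lambda^-$ to a member of $\Lambda^+$ having the same $Y(t)$. The resulting function has $Q$-value $Y^{\mathsf T}(P^--P^+)Y\ge0$. By continuity,

$$P^-_{11}\ge P^+_{11}\quad\text{everywhere}.\tag{4.5}$$

To the left of the sample, $P^-$ is constant by translation invariance. There $a^-$ is the sum of the three characteristic roots with positive real part, so $a^->0$. Consequently $R<0$ there, and (4.4) gives $K^-<0$ there.

The hypothesis gives $R\le0$ everywhere, so $K^-\exp(\frac23\int a^-)$ is nonincreasing. Therefore $K^-<0$ on the whole line. Likewise $a^+<0$ and $K^+>0$ to the right of the sample, and so $K^+>0$ on the whole line.

Suppose a nonzero $y\in\mathcal N(Q)$ has a double zero at $t$. By Lemma 2.1 we may normalize it so that $Y(t)=(0,0,1)$. The last columns of $P^-(t)$ and $P^+(t)$ then both equal $Z(t)$. This holds also at a sample point, since $y(t)=0$. By (4.2) and (4.5),

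$$K^-(t)-K^+(t)=3\big(P_{11}^-(t)-P_{11}^+(t)\big)\ge0 .$$

This contradicts $K^-<0<K^+$. ∎

For the converse we need a criterion that is valid for every order.

**LEMMA 4.2.** *Let $s\ge2$, and let $Q\ge0$ be a form (2.1) with $\dim\mathcal N(Q)=s$. Suppose that, on some half-line, the members of $\mathcal N(Q)$ are combinations of $e^{-\nu_1t},\dots,e^{-\nu_st}$. If the sums $\nu_i+\nu_j$, $i\le j$, are distinct, then $\kappa=s$.*

PROOF. Let $g=(g_1,\dots,g_s)$ be a basis of $\mathcal N(Q)$. By Lemma 2.1, its restriction to the half-line spans the same complex space as the exponentials. So the products $g_ig_j$, $i\le j$, are linearly independent.

Suppose $z\in H^s_{s-1}$ is a root of $|g|^2$ with $\Phi(z)\le\Phi(g)$. Then

$$\sum_jQ(z_j)=c\Phi(z)-c\Phi(g)\le0 .$$

Thus $z=\Theta g$ for an $(s-1)\times s$ matrix $\Theta$. Independence of the products forces $\Theta^{\mathsf T}\Theta=I_s$, which is impossible.

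Hence $\Phi_{s-1}(|g|^2)>\Phi_s(|g|^2)$. Now use (1.3) and Theorem 2.2. ∎

**PROPOSITION 4.2.** *If $A^2<4B$, then $\kappa=3$.*

PROOF. We prescribe $a$ and solve (4.1) for everything else, including $V$.

Choose a smooth $\eta$ equal to $1$ on $(-\infty,-2]$, to $0$ on $[-1,1]$, and to $-1$ on $[2,\infty)$. Start with $a(t)=a_0\eta(a_0t)$, and put $\omega(t)=\exp(\frac23\int_0^ta)$. This weight decays exponentially at both ends. By (4.3),

$$\int\omega R=-Ca_0^3+O(a_0)\qquad(a_0\to\infty),$$

with $C>0$. Take $a_0$ so large that the integral is negative.

Lengthen the central interval on which $a=0$ by an amount $L$. This adds $\frac34(4B-A^2)L$ to the integral, so we can choose $L$ to make $\int\omega R=0$. Then

$$K(t)=\omega(t)^{-1}\int_{-\infty}^t\omega R$$

solves (4.4). On each of the two outer half-lines it equals the constant $3R/(2a)$.

Define $b$ by the equation for $a'$. The equation for $b'$ and (4.2) then determine $P_{02}$ and $P_{11}$. The three equations in the first row of (4.1), read from right to left, define $P_{01}$, $P_{00}$ and $V$. The remaining equation holds by Lemma 4.1. All these functions are smooth, and constant on the outer half-lines.

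For $g\in H^3$ and $Y=(g,g',g'')$, the system (4.1) gives

$$g'''^2+Ag''^2+Bg'^2+Vg^2-(Y^{\mathsf T}PY)'=(g'''-ag''-bg'-P_{02}g)^2 .$$

So the form $Q$ with this $V$ and no point masses is nonnegative. Its null space consists of the solutions in $H^3$ of

$$g'''=ag''+bg'+P_{02}g.\tag{4.6}$$

On the left half-line the construction gives, independently of $L$,

$$a=a_0,\qquad b=-\tfrac12a_0^2+O(1),\qquad K=-\tfrac7{216}a_0^3+O(a_0),\qquad P_{02}=\tfrac18a_0^3+O(a_0).$$

The characteristic roots of (4.6), divided by $a_0$, therefore tend to $\frac12$ and $\frac12e^{\pm i\pi/3}$. For large $a_0$ they have positive real parts, and their six pairwise sums are distinct.

On the right half-line $a$ and $P_{02}$ change sign while $b$ does not, so the roots change sign. Every solution of (4.6) thus decays at both ends, and Lemma 4.2 applies. ∎

Combining these propositions with Theorem 3.1 gives the classification.

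**THEOREM 4.1.** *Let $s=3$. If $w_2^2\ge4w_1w_3$, then $\kappa=2$ and all the conclusions of Theorem 3.1 hold. If $w_2^2<4w_1w_3$, then $\kappa=3$.*

## 5. Penalties of arbitrary order

The Sobolev norm with multiplier $(1+\xi^2)^s$ corresponds to the weights $w_k=\binom sk$. We show that there are penalties arbitrarily close to it that need the full number of squares.

**THEOREM 5.1.** *For each $s\ge2$, the positive weight vectors with $\kappa=s$ form a nonempty open set. Its closure contains the vector with entries $w_k=\binom sk$.*

PROOF. A strict inequality $\Phi_{s-1}(v)>\Phi_s(v)$ survives multiplication of the weights by factors close to one. This proves openness.

Put $n=s-1$. We shall find distinct numbers $\nu_1,\dots,\nu_s$ arbitrarily near $1$, forming a set closed under conjugation. They define real weights through

$$\prod_j(\xi^2+\nu_j^2)=\sum_{k=0}^sw_k\xi^{2k},$$

and these weights are close to the binomial coefficients. By residues, the reproducing kernel of $\Phi(g)+w_0\int g^2$ is

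$$G(t)=(-1)^n\sum_j\frac{e^{-\nu_j|t|}}{\prod_l(\nu_j+\nu_l)\prod_{l\ne j}(\nu_j-\nu_l)}.\tag{5.1}$$

It is enough to arrange that the sums $\nu_i+\nu_j$, $i\le j$, are distinct and that, for some $d>0$,

$$G(d)=G(2d)=\dots=G(nd)=0.\tag{5.2}$$

Indeed, the $s$ functions $G(\cdot-kd)$, $0\le k\le n$, are then orthogonal. By Bessel's inequality the form

$$Q(g)=\Phi(g)+w_0\int g^2-G(0)^{-1}\sum_{k=0}^ng(kd)^2$$

is nonnegative, and these functions span its null space. Lemma 4.2 then gives $\kappa=s$.

*The choice of exponents.* Let $\rho(y)=\rho_1y+\dots+\rho_ny^n$ have real coefficients, and put $m_j=j-(s+1)/2$. For small real $\varepsilon$, let $y_j$ be the solution near zero of

$$y_j=\varepsilon\big(\rho(y_j)+2\pi i\,m_j\big).\tag{5.3}$$

These solutions depend analytically on $(\varepsilon,\rho)$. They form a set closed under conjugation, and they are distinct when $\varepsilon\ne0$.

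For $\varepsilon>0$ take $\nu_j=1+y_j$ and $d=1/\varepsilon$. For integer $k$, the number $e^{-2\pi im_jk}$ does not depend on $j$. By (5.1) and (5.3), $G(kd)$ is therefore a nonzero multiple of

$$D_k(\varepsilon,\rho)=\frac1{2\pi i}\oint_{|y|=1}\frac{e^{-k\rho(y)}\,dy}{\prod_l(y-y_l)(2+y+y_l)} .$$

This function is real and analytic in $(\varepsilon,\rho)$, including at $\varepsilon=0$. There it equals $2^{-s}\Pi_\rho(k)$, where $\Pi_\rho(k)$ is the coefficient of $y^n$ in

$$e^{-k\rho(y)}(1+y/2)^{-s}.$$

*The limiting equations.* As a function of $k$, $\Pi_\rho$ is a polynomial of degree at most $n$. Its constant term is

$$C_0=(-\tfrac12)^n\binom{2n}n .$$

For $1\le r\le n$, the coefficient of $k^r$ depends only on $\rho_1,\dots,\rho_{n-r+1}$. Its derivative with respect to $\rho_{n-r+1}$ is $(-1)^r\rho_1^{r-1}/(r-1)!$.

We require

$$\Pi_\rho(k)=C_0\prod_{l=1}^n(1-k/l).\tag{5.4}$$

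The leading coefficient gives $\rho_1^n=C_0$, which has the real solution

$$\rho_1=-\tfrac12\binom{2n}n^{1/n}.$$

The other coefficients determine $\rho_2,\dots,\rho_n$ in succession, and the Jacobian of this triangular system is nonsingular. The values of a polynomial of degree at most $n$ at $1,\dots,n$ determine it once its constant term is fixed. So the Jacobian of $(D_1,\dots,D_n)$ with respect to $\rho$ is also nonsingular at $\varepsilon=0$.

The implicit function theorem now gives a real $\rho=\rho(\varepsilon)$ for which (5.2) holds, for all small $\varepsilon>0$. The corresponding $\nu_j$ tend to $1$ as $\varepsilon\to0$.

*Distinctness of the sums.* If $m_i+m_j\ne m_k+m_l$, then (5.3) shows that $\nu_i+\nu_j$ and $\nu_k+\nu_l$ differ at order $\varepsilon$. This settles $s=2$.

For $s\ge3$, comparing the sums of the roots on the two sides of (5.4) gives, at $\varepsilon=0$,

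$$(n-1)\rho_2=\tfrac s2\,\rho_1(\rho_1+1).$$

Since $\binom{2n}n>2^n$ for $n\ge2$, we have $\rho_1<-1$. Hence $\rho_2\ne0$. From (5.3),

$$(1-\varepsilon\rho_1)y_j=2\pi i\,\varepsilon m_j-4\pi^2\varepsilon^3\rho_2m_j^2+O(\varepsilon^4).$$

Two different unordered pairs with $m_i+m_j=m_k+m_l$ have different sums of squares. The corresponding sums of exponents therefore differ at order $\varepsilon^3$. For small $\varepsilon$ all the sums are distinct, as required. ∎

## REFERENCES

[1] BARVINOK, A. I. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13** 189–202.

[2] BONY, J.-M. (2005). Sommes de carrés de fonctions dérivables. *Bull. Soc. Math. France* **133** 619–639.

[3] DE MONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

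[4] FÖRSTER, C. and ÖSTENSSON, J. (2008). Lieb–Thirring inequalities for higher order differential operators. *Math. Nachr.* **281** 199–213.

[5] GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

[6] JOURNÉE, M., BACH, F., ABSIL, P.-A. and SEPULCHRE, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* **20** 2327–2351.

[7] KLONIAS, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12** 1263–1284.

[8] LAURENT, M. and VARVITSIOTIS, A. (2014). A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.* **145** 291–325.

[9] LIEB, E. H. (1983). Density functionals for Coulomb systems. *Internat. J. Quantum Chem.* **24** 243–277.

[10] LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

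[11] MARTEAU-FEREY, U., BACH, F. and RUDI, A. (2020). Non-parametric models for non-negative functions. *Adv. Neural Inf. Process. Syst.* **33**. arXiv:2007.03926.

[12] PATAKI, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.
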